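# A Continuity Criterion for m-Accretive Operators in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that an everywhere defined accretive map $M:X\rightrightarrows X$ on an arbitrary real Banach space is m-accretive if it is norm-to-weak upper semicontinuous and has convex, weakly compact values. In particular, every demicontinuous accretive operator $M:X\to X$ is m-accretive. The classical theorems of Browder and Martin require a uniformly convex dual and norm continuity, respectively. A version for closed convex domains holds under a tangency condition. If the norms of $X$ and $X^*$ are Fréchet differentiable, we also characterize the m-accretive maps whose domain has nonempty interior by five conditions of Löhne's type. Two of them can be replaced by Cesari's property (Q).

**Mathematics Subject Classification (2020):** 47H06, 47H05, 47H04, 34G25.

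**Key words:** accretive operators, m-accretive, demicontinuity, property (Q), injective hull.

## 1 Introduction

By a theorem of Löhne [17], a mapping $M:\mathbb R^q\rightrightarrows\mathbb R^q$ is maximal monotone exactly when it is monotone, its domain is nearly convex, its values are convex, their recession cones are the normal cones to the closure of the domain, and its graph is closed. Thus maximality follows from continuity properties. Infinite-dimensional results for monotone maps whose domain has nonempty interior are due to Voisei [22] and Borwein and Yao [2].

By Minty's theorem, Löhne's conditions decide whether $x+\lambda M(x)\ni f$ is solvable for all $f$ and all $\lambda>0$. In a Banach space $X$ the corresponding question is whether an accretive map is *m-accretive*. This is the property used to generate nonlinear contraction semigroups, and in general it is stronger than maximality [7]. An everywhere defined accretive map $M$ is known to be m-accretive in each of the following cases:

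(a) $M$ is single-valued and demicontinuous (norm-to-weak continuous), and $X^*$ is uniformly convex (Browder [5], see also [10, §13]);

(b) $M$ is single-valued and norm continuous (Martin [18]);

(c) $M$ is single-valued and weak-to-weak continuous, and $X$ is reflexive (Fitzgibbon [13]);

(d) $M$ is norm upper semicontinuous with convex, norm compact values (Bothe [3]).

Our main result, Theorem 3.4, contains these four statements. It shows that, without any assumption on $X$, it is enough that

(e) $M$ is norm-to-weak upper semicontinuous with convex, weakly compact values.

In particular, the hypothesis on $X^*$ in (a) can be dropped. We know of no earlier proof of this, even for reflexive $X$. The theorem also covers closed convex domains under a tangency condition, as treated for continuous operators by Martin [19] and Deimling [9]. For maps satisfying (e) we deduce invariance of domain, a fixed point theorem for strong pseudocontractions, and the existence of strong solutions of $\dot x\in-M(x)$.

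Theorem 3.10 admits unbounded values and domains that are neither open nor closed. It extends Löhne's characterization to m-accretive maps, provided that the domain has nonempty interior and the norms of $X$ and $X^*$ are Fréchet differentiable.

The usual proofs of (a) and (b) compare approximate solutions of a differential equation. We proceed differently. The inclusion is first solved approximately in a larger space, and the distances to these solutions yield a convex function $\varphi$ on $X$. The main step, Lemma 3.2, turns a lower bound for directional derivatives of $\varphi$ into a statement about all its subgradients. This forces $\varphi$ to have a zero, which is the desired solution. The extension of accretive maps under the maximum norm goes back to Crandall and Liggett [7], and minimizing a limit of distance functions is a familiar device (see e.g. [21]).

## 2 Preliminaries

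Throughout, $X$ is a real Banach space. We refer to [1] for accretive operators and to [20] for convex analysis. A map $M:X\rightrightarrows X$ is *accretive* if

$$\forall (x,u),(y,v)\in\operatorname{gph}M,\ \forall\lambda>0:\quad \|x-y\|\le\|x-y+\lambda(u-v)\|.$$

It is *m-accretive* if, in addition, $\operatorname{rge}(I+\lambda M)=X$ for all $\lambda>0$. An m-accretive map has no proper accretive extension, and its graph is closed. If $G-I$ is accretive, then

$$\forall (x,u),(y,v)\in\operatorname{gph}G,\ \forall t>0:\quad (1+t)\|x-y\|\le\|x-y+t(u-v)\|.\tag{1}$$

We write $\sigma_A$ for the support function and $\delta_A$ for the indicator function of a set $A$. The *recession cone* of a nonempty convex set $A$ is $A_\infty:=\{n\mid\forall s\ge0: A+sn\subset A\}$. For a closed convex set $D$ and $x\in D$, a vector $v$ is a *feasible direction* if $x+tv\in D$ for all small $t>0$. The *tangent cone* $T_D(x)$ is the closure of the set of feasible directions. If $\operatorname{int}D\ne\emptyset$ and $v\in\operatorname{int}T_D(x)$, then $x+tv\in\operatorname{int}D$ for small $t>0$.

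Let $\varphi:X\to\mathbb R$ be convex and $L$-Lipschitz. The directional derivative

$$\varphi'(x;u)=\inf_{t>0}\frac{\varphi(x+tu)-\varphi(x)}t$$

is upper semicontinuous in $x$. In $u$ it is sublinear and $L$-Lipschitz, hence weakly lower semicontinuous. For $\psi:=\varphi+\delta_D$ and $x\in D$, the sum rule shows that $\partial\psi(x)\neq\emptyset$ and

$$\sup_{\xi\in\partial\psi(x)}\langle\xi,v\rangle=\varphi'(x;v)+\delta_{T_D(x)}(v).\tag{2}$$

Let $\Omega\subset X$ and let $Y$ be a Banach space. A map $F:\Omega\rightrightarrows Y$ is a *weak cusco* if it is norm-to-weak upper semicontinuous and its values are nonempty, convex and weakly compact. By the Eberlein–Šmulian theorem, a map with nonempty convex values is a weak cusco if and only if the following holds:

*If $x_k\to x$ in $\Omega$ and $u_k\in F(x_k)$, then a subsequence of $(u_k)$ converges weakly to an element of $F(x)$.*

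Hence a weak cusco is locally bounded, it maps compact sets to weakly compact sets, and $x\mapsto\sigma_{F(x)}(\xi)$ is upper semicontinuous for every $\xi\in Y^*$. By separation it has *Cesari's property (Q)* [6], that is,

$$\forall x\in\Omega:\quad F(x)=\bigcap_{r>0}\operatorname{cl}\operatorname{co}\bigcup_{w\in\Omega,\ \|w-x\|<r}F(w).$$

Conversely, if $Y$ is reflexive, a locally bounded map with nonempty values and property (Q) is a weak cusco. The single-valued weak cuscos are the demicontinuous maps.

We need three known results. The first is the Brøndsted–Rockafellar theorem [4], and the second is a case of the minimax theorem [12].

**Proposition 2.1** *Let $\psi$ be a proper, convex, lower semicontinuous function on $X$, let $\xi\in X^*$ and $\alpha,\beta>0$. If $\psi(z)-\langle\xi,z\rangle\le\inf(\psi-\xi)+\alpha\beta$, then there is $(y,\eta)\in\operatorname{gph}\partial\psi$ with $\|y-z\|\le\alpha$ and $\|\eta-\xi\|\le\beta$.*

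**Proposition 2.2** *If $A\subset X$ and $B\subset X^*$ are nonempty and convex and $A$ is weakly compact, then*

$$\inf_{\xi\in B}\max_{u\in A}\langle\xi,u\rangle=\max_{u\in A}\inf_{\xi\in B}\langle\xi,u\rangle.$$

A metric space $E$ is *injective* if every Lipschitz map from a subset of a metric space into $E$ extends to the whole space with the same Lipschitz constant. The spaces $\ell_\infty(\Gamma)$ are injective, and every Banach space is isometric to a linear subspace of one of them. The third result describes Isbell's injective hull [15], see also [16, Section 3].

**Proposition 2.3** *Every nonempty metric space $D$ is contained isometrically in a complete injective metric space $(E,d_E)$ such that*

$$\forall e\in E,\ \forall x\in D:\quad d_E(x,e)=\sup_{w\in D}\big(d_E(x,w)-d_E(w,e)\big).$$

## 3 Results

Up to and including Corollary 3.7, the Banach space $X$ is arbitrary. We first construct a function that behaves like the distance to a zero of $G$, whether or not such a zero exists.

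**Proposition 3.1** *Let $G-I$ be accretive and $\emptyset\ne\operatorname{dom}G\subset D\subset X$. There is a convex, $1$-Lipschitz function $\varphi:X\to[0,\infty)$ such that*

(a) *$\|x-y\|\le\varphi(x)+\varphi(y)$ for all $x,y\in X$;*

(b) *$\varphi(x)\le\varphi'(x;u)\le\|u\|$ for all $(x,u)\in\operatorname{gph}G$;*

(c) *$\varphi(x+n)\ge\varphi(x)$ whenever $x\in D$ and $\|x+n-w\|\ge\|x-w\|$ for all $w\in D$.*

*If $D$ is closed and $\inf_D\varphi=0$, then $\varphi=\|\cdot-\bar x\|$ for some $\bar x\in D$.*

**Proof.** Regard $X$ as a subspace of $Y=\ell_\infty(\Gamma)$ and take $E\supset D$ from Proposition 2.3. The inclusion of $D$ in $Y$ extends to a $1$-Lipschitz map $i:E\to Y$.

Fix $t>0$. By (1), the assignment $x+tu\mapsto x$ for $(x,u)\in\operatorname{gph}G$ is well defined and $(1+t)^{-1}$-Lipschitz. Extend it to $S:Y\to E$ with the same constant. The contraction $S\circ i$ has a fixed point $e\in E$. Set

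$$\varphi_t(x):=\|x-i(e)\|\qquad(x\in X).$$

This function is convex and $1$-Lipschitz and satisfies (a). Moreover, $\varphi_t\le d_E(\cdot,e)$ on $D$. For $x$ and $n$ as in (c) we therefore get

$$\varphi_t(x+n)\ge\sup_{w\in D}\big(\|x+n-w\|-\varphi_t(w)\big)\ge\sup_{w\in D}\big(\|x-w\|-d_E(w,e)\big)=d_E(x,e)\ge\varphi_t(x).$$

For $(x,u)\in\operatorname{gph}G$ we have

$$(1+t)\varphi_t(x)\le(1+t)\,d_E\big(S(x+tu),S(i(e))\big)\le\varphi_t(x+tu).$$

Difference quotients of a convex function are monotone, so

$$\forall s\ge t:\quad\varphi_t(x)\le\frac{\varphi_t(x+su)-\varphi_t(x)}s\le\|u\|.\tag{3}$$

In particular, the family $(\varphi_t)$ is pointwise bounded on $X$. By Tychonoff's theorem it has a pointwise cluster point $\varphi$ as $t\searrow0$. This function is convex and $1$-Lipschitz and satisfies (a) and (c). It satisfies the inequalities in (3) for every $s>0$, which gives (b).

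Finally, let $D$ be closed and $\inf_D\varphi=0$. By (a), a minimizing sequence converges to some $\bar x\in D$, and $\varphi(\bar x)=0$. Then (a) and the Lipschitz property give $\varphi=\|\cdot-\bar x\|$. $\square$

The inequality $\varphi'(x;u)\ge c$ says that *some* subgradient $\xi$, depending on $u$, satisfies $\langle\xi,u\rangle\ge c$. For $c>0$ this does not prevent $x$ from being a minimizer. The next lemma gives a conclusion about *every* subgradient.

**Lemma 3.2** *Let $D\subset X$ be closed and convex, let $U\subset X$ be open, and let $F:D\cap U\rightrightarrows X$ be a weak cusco such that*

$$\forall x\in D\cap U:\quad F(x)\cap-T_D(x)\ne\emptyset.\tag{4}$$

*Let $\varphi:X\to\mathbb R$ be convex and Lipschitz, and suppose that $\varphi'(x;u)\ge c$ for all $(x,u)\in\operatorname{gph}F$. Then*

$$\forall x\in D\cap U,\ \forall\xi\in\partial(\varphi+\delta_D)(x):\quad\sigma_{F(x)}(\xi)\ge c.$$

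**Proof.** Set $\psi:=\varphi+\delta_D$ and let $L$ be a Lipschitz constant of $\varphi$. If the assertion fails, there is some $c'<c$ for which

$$Z:=\{x\in D\cap U\mid\exists\xi\in\partial\psi(x):\ \sigma_{F(x)}(\xi)<c'\}$$

is nonempty.

(A) We show that *for every $x\in Z$ there is $u\in F(x)$ such that each neighborhood of $x$ contains a point $y\in Z$ with $\varphi'(y;u)<c'$.*

Set $m:=\inf_{\xi\in\partial\psi(x)}\sigma_{F(x)}(\xi)<c'$. By Proposition 2.2, (2) and (4), the number $m$ is finite and there is $u\in F(x)$ with

$$v:=-u\in T_D(x),\qquad\varphi'(x;v)=-m.$$

Let $\kappa$ be a norm bound for $F$ on a neighborhood of $x$. Choose $\varepsilon>0$ such that

$$m+\varepsilon^2+\kappa\varepsilon<c',\qquad m+4L\varepsilon<c',$$

and then $\xi\in\partial\psi(x)$ with $\sigma_{F(x)}(\xi)<m+\varepsilon^2$. We have

$$\varphi'(x;v)-\langle\xi,v\rangle=-m+\langle\xi,u\rangle<\varepsilon^2.$$

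By continuity, there is a feasible direction $\tilde v$ with $\|\tilde v-v\|\le\varepsilon$ and $\varphi'(x;\tilde v)-\langle\xi,\tilde v\rangle<\varepsilon^2$. Since $x$ minimizes $\psi-\xi$, for all small $t>0$ we obtain

$$\psi(x+t\tilde v)-\langle\xi,x+t\tilde v\rangle\le\inf(\psi-\xi)+t\varepsilon^2.$$

Proposition 2.1 with $\alpha=t\varepsilon$ and $\beta=\varepsilon$ yields $(y_t,\xi_t)\in\operatorname{gph}\partial\psi$ such that

$$y_t=x+tv_t,\qquad\|v_t-v\|\le2\varepsilon,\qquad\|\xi_t-\xi\|\le\varepsilon.$$

As $y_t\in D$ and $y_t\to x$, we get

$$\limsup_{t\searrow0}\sigma_{F(y_t)}(\xi_t)\le\sigma_{F(x)}(\xi)+\kappa\varepsilon<c'.$$

Thus $y_t\in Z$ for small $t$. Moreover, by convexity,

$$\begin{aligned}\varphi'(y_t;u)&\le\varphi'(y_t;-v_t)+2L\varepsilon\le\frac{\varphi(x)-\varphi(y_t)}t+2L\varepsilon\\&\le-\varphi'(x;v_t)+2L\varepsilon\le m+4L\varepsilon<c'.\end{aligned}$$

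(B) Choose a closed ball $V_1\subset U$ of positive radius with center $x_1\in Z$. Suppose that $V_k$, with center $x_k\in Z$, has been chosen. Part (A) provides $u_k\in F(x_k)$ and $x_{k+1}\in Z\cap\operatorname{int}V_k$ with $\varphi'(x_{k+1};u_k)<c'$. By upper semicontinuity there is a closed ball $V_{k+1}\subset V_k$ with center $x_{k+1}$ and radius in $(0,1/k)$ such that

$$\forall y\in V_{k+1}:\quad\varphi'(y;u_k)<c'.$$

The centers converge to a point $\bar x\in D\cap U$ that lies in every $V_k$. Hence $\varphi'(\bar x;u_k)<c'$ for all $k$. A subsequence of $(u_k)$ converges weakly to some $\bar u\in F(\bar x)$. Weak lower semicontinuity gives $\varphi'(\bar x;\bar u)\le c'<c$, contrary to the hypothesis. $\square$

Together, the two statements yield local solvability.

**Proposition 3.3** *Let $D\subset X$ be closed and convex, and let $U$ be the open ball with center $x_0\in D$ and radius $r$. Let $G:D\cap U\rightrightarrows X$ be a bounded weak cusco that satisfies (4), and let $G-I$ be accretive. If some $u_0\in G(x_0)$ satisfies $2\|u_0\|<r$, then $0\in G(\bar x)$ for some $\bar x\in D\cap U$.*

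**Proof.** Take $\varphi$ from Proposition 3.1 and set $d:=\inf_D\varphi\geq 0$ and $\psi:=\varphi+\delta_D$. By Proposition 3.1 (b) and Lemma 3.2,

$$\forall x\in D\cap U,\ \forall\xi\in\partial\psi(x):\quad\sigma_{G(x)}(\xi)\ge d.\tag{5}$$

Let $0<\varepsilon<r-2\|u_0\|$ and choose $z\in D$ with $\varphi(z)\le\min\{\varphi(x_0),d+\varepsilon^2\}$. Then $\|z-x_0\|\le2\varphi(x_0)\le2\|u_0\|$. Proposition 2.1 gives $(x,\xi)\in\operatorname{gph}\partial\psi$ with $\|x-z\|\le\varepsilon$ and $\|\xi\|\le\varepsilon$. Thus $x\in D\cap U$, and (5) implies $d\le\kappa\varepsilon$, where $\kappa$ is a norm bound for $G$.

Consequently $d=0$, and $\varphi=\|\cdot-\bar x\|$ for some $\bar x\in D$. We have $\bar x\in U$, because $\varphi(x_0)\le\|u_0\|$. The set $\partial\psi(\bar x)$ contains the unit ball of $X^*$, so (5) gives $\sigma_{G(\bar x)}\ge0$. As $G(\bar x)$ is closed and convex, it contains $0$. $\square$

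We can now prove the main result.

**Theorem 3.4** *Let $X$ be a real Banach space, let $D\subset X$ be nonempty, closed and convex, and let $M:D\rightrightarrows X$ be an accretive weak cusco with $M(x)\cap-T_D(x)\ne\emptyset$ for all $x\in D$. Then*

$$\forall\lambda>0:\quad D\subset\operatorname{rge}(I+\lambda M).$$

*In particular, every accretive weak cusco $M:X\rightrightarrows X$, and hence every demicontinuous accretive operator $M:X\to X$, is m-accretive.*

**Proof.** Fix $f\in D$ and set $G_\lambda(x):=x-f+\lambda M(x)$ for $\lambda\ge0$. Each $G_\lambda$ is a weak cusco, and $G_\lambda-I$ is accretive. Condition (4) holds for $G_\lambda$, since $T_D(x)$ is a convex cone containing $f-x$. Let $\Lambda$ be the set of all $\lambda\ge0$ for which $G_\lambda$ has a zero. As $0\in\Lambda$, it suffices to show that $\Lambda$ is open and closed in $[0,\infty)$.

Let $x_0+\lambda_0u_0=f$ with $u_0\in M(x_0)$. Choose an open ball $U$ around $x_0$ such that $M$ is bounded on $D\cap U$. We have $(\lambda-\lambda_0)u_0\in G_\lambda(x_0)$. By Proposition 3.3, every $\lambda\ge0$ close to $\lambda_0$ belongs to $\Lambda$.

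Now let $0<\lambda_k\to\lambda>0$ and $x_k+\lambda_ku_k=f$ with $u_k\in M(x_k)$. Fix $v\in M(f)$. Accretivity gives

$$\lambda_k\|u_k\|=\|x_k-f\|\le\|x_k-f+\lambda_k(u_k-v)\|=\lambda_k\|v\|,$$

and therefore

$$\|x_k-x_j\|\le\|x_k-x_j+\lambda_k(u_k-u_j)\|=|\lambda_j-\lambda_k|\,\|u_j\|\le|\lambda_j-\lambda_k|\,\|v\|.$$

Thus $x_k\to x\in D$ and $u_k\to(f-x)/\lambda$. This limit belongs to $M(x)$, so $\lambda\in\Lambda$. $\square$

We note three consequences.

**Corollary 3.5** *Let $\Omega\subset X$ be nonempty and open, and let $M:\Omega\rightrightarrows X$ be an accretive weak cusco. Then $\operatorname{rge}(I+\lambda M)$ is open for every $\lambda>0$. The map $M$ is m-accretive if and only if its graph is closed in $X\times X$.*

**Proof.** Let $(x_0,u_0)\in\operatorname{gph}M$ and choose a ball $U\subset\Omega$ around $x_0$ on which $M$ is bounded. For $f$ close to $x_0+\lambda u_0$, Proposition 3.3 applies to $I+\lambda M-f$ with $D=X$. Thus the range is open.

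If $u_k\in M(x_k)$ and $(x_k+\lambda u_k)$ converges, then $(x_k)$ and $(u_k)$ converge by accretivity. So a closed graph implies that the range is also closed, and hence equals $X$. The converse holds for every m-accretive map. $\square$

**Corollary 3.6** *Let $D\subset X$ be nonempty, closed and convex. Let $S:D\rightrightarrows X$ be a weak cusco such that $\theta I-S$ is accretive for some $\theta<1$ and $S(x)\cap(x+T_D(x))\ne\emptyset$ for all $x\in D$. Then $S$ has a unique fixed point.*

**Proof.** For $G:=(1-\theta)^{-1}(I-S)$, the map $G-I$ is accretive. By Theorem 3.4 and (1), $(I+G)^{-1}$ is a contraction of $D$ into itself. Its fixed points are the zeros of $G$. $\square$

**Corollary 3.7** *Under the assumptions of Theorem 3.4, for every $x_0\in D$ and $T>0$ there is a unique function $x:[0,T]\to D$ of the form*

$$x(t)=x_0-\int_0^tu(s)\,ds,$$

*where $u$ is Bochner integrable and $u(s)\in M(x(s))$ almost everywhere.*

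**Proof.** By Theorem 3.4, the resolvents $R_\lambda:=(I+\lambda M)^{-1}$ map $D$ into $D$. Under this range condition, the Crandall–Liggett theorem [8] states that the step functions $x_k(t):=R_{1/k}^{\lceil kt\rceil}x_0$ converge uniformly on $[0,T]$ to a continuous function $x$. Hence all their values lie in one compact set $C\subset D$. The step functions

$$u_k(t):=k\big(R_{1/k}^{\lceil kt\rceil-1}x_0-x_k(t)\big)\in M(x_k(t))\qquad(0<t\le T)$$

take values in the weakly compact convex set $\operatorname{cl}\operatorname{co}M(C)$, and $x_k(t)+\int_0^tu_k(s)\,ds\to x_0$.

The Bochner integrable functions with values in a fixed weakly compact convex set form a weakly compact subset of $L_1(0,T;X)$ [11]. So a subsequence of $(u_k)$ has a weak limit $u$, and $x$ has the stated integral form. By Mazur's lemma, suitable convex combinations of tails of $(u_k)$ converge to $u$ almost everywhere. Property (Q) now gives $u(s)\in M(x(s))$ almost everywhere.

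If $z$ is the difference of two solutions, accretivity gives $\|z(t-h)\|\ge\|z(t)\|+o(h)$ as $h\searrow0$ for almost all $t$. Thus the absolutely continuous function $\|z(\cdot)\|$ is nonincreasing, and $z=0$. $\square$

We turn to the characterization. From here through Corollary 3.11 we assume:

(F) The norms of $X$ and $X^*$ are Fréchet differentiable away from the origin.

This holds, for instance, in $L_p$ with $1<p<\infty$. Under (F), the space $X$ is reflexive, and the duality mapping $J$, the derivative of $\frac12\|\cdot\|^2$, is a homeomorphism of $X$ onto $X^*$. By Šmulian's criterion,

$$\|v\|=1,\quad\limsup_{k}\|v_k\|\le1,\quad\langle Jv,v_k\rangle\to1\qquad\Longrightarrow\qquad v_k\to v.\tag{6}$$

A map $M$ is accretive if and only if $\langle J(x-y),u-v\rangle\ge0$ for all $(x,u),(y,v)\in\operatorname{gph}M$. We set $D:=\operatorname{cl}\operatorname{dom}M$ and define the *normal cone* at $x\in D$ by

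$$N_D(x):=\{n\in X\mid\forall w\in D:\ \langle J(w-x),n\rangle\le0\}.$$

It is a closed convex cone, and it equals $\{0\}$ if $x\in\operatorname{int}D$. Our conditions are the following.

(i) $M$ is accretive;

(ii) There is a nonempty open convex set $C$ with $C\subset\operatorname{dom}M\subset\operatorname{cl}C$;

(iii) All values of $M$ are convex;

(iv) For every $x\in\operatorname{dom}M$ we have $(M(x))_\infty=N_D(x)$, and this cone differs from $\{0\}$ if $x\in\operatorname{bd}D$;

(v) $\operatorname{gph}M$ is sequentially closed in the norm $\times$ weak topology.

In a Hilbert space, the last clause of (iv) follows from (ii). To treat values and normal directions together, we set, for $w\in D$,

$$K(w):=\{(\tau a,\tau)\mid\tau>0,\ a\in M(w)\}\cup\big(N_D(w)\times\{0\}\big)\subset X\times\mathbb R.$$

The next statement adapts the local boundedness argument of [14] and [17, Proposition 3.1].

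**Proposition 3.8** *Assume* (F). *Let $M$ be accretive and $\operatorname{int}\operatorname{dom}M\ne\emptyset$.*

(a) *There is $y\in\operatorname{int}\operatorname{dom}M$ with the following property. For every $x\in D$ there are an open ball $U$ around $x$ and numbers $\rho,\gamma>0$ such that, with $\ell:=J(x-y)$,*

$$\forall w\in D\cap U,\ \forall(u,\tau)\in K(w):\quad\rho\|u\|\le\langle\ell,u\rangle+\gamma\tau.\tag{7}$$

(b) *If $w_k\to w$, $(u_k,\tau_k)\in K(w_k)$, $u_k\rightharpoonup u$ and $\tau_k\to0$, then $u\in N_D(w)$.*

(c) *If $x\in D$ and $N_D(x)=\{0\}$, then $M$ is locally bounded at $x$. If in addition* (v) *holds, then $x\in\operatorname{dom}M$.*

**Proof.** By accretivity and the definition of $N_D$, for every $w\in D$,

$$\forall(u,\tau)\in K(w),\ \forall(z,b)\in\operatorname{gph}M:\quad\langle J(w-z),u\rangle\ge-\tau\|b\|\,\|w-z\|.\tag{8}$$

(a) By Baire's theorem there are $\kappa>0$ and an open ball $B\subset\operatorname{dom}M$, with center $y$ and radius $2r$, in which the points having a value of norm at most $\kappa$ are dense. By (8) and continuity,

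$$\forall z\in B:\quad\langle J(w-z),u\rangle\ge-\tau\kappa\|w-z\|.$$

Let $U$ have center $x$ and radius $r$. For $w\in U$, the set $w-B$ contains the open ball with center $x-y$ and radius $r$. The image of this ball under $J$ contains a closed ball with center $\ell$ and some radius $\rho>0$. Hence $\langle\xi,u\rangle\ge-\tau\kappa(\|\ell\|+\rho)$ whenever $\|\xi-\ell\|\le\rho$. This is (7) with $\gamma:=\kappa(\|\ell\|+\rho)$.

(b) Passing to the limit in (8), we get $\langle J(w-z),u\rangle\ge0$ for all $z\in\operatorname{dom}M$, and hence for all $z\in D$.

(c) Suppose that $w_k\to x$, $a_k\in M(w_k)$ and $\|a_k\|\to\infty$. A subsequence of $(a_k/\|a_k\|)$ has a weak limit $n$. We have $n\in N_D(x)$ by (b), and $\langle\ell,n\rangle\ge\rho$ by (7). This contradicts $N_D(x)=\{0\}$. The last assertion follows from local boundedness and reflexivity. $\square$

**Lemma 3.9** *Assume* (F) *and* (i) *to* (v). *Let $x\in D$ and take $y,\ell,U,\rho,\gamma$ from Proposition 3.8.*

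(a) *The following map is a weak cusco on $D\cap U$:*

$$\hat K(w):=\{(u,\tau)\in K(w)\mid\langle\ell,u\rangle+(\gamma+1)\tau=1\}.$$

(b) *If $\xi\in X^*$ and $\langle\xi,n\rangle<0$ for all $n\in N_D(x)\setminus\{0\}$, then $J^{-1}\xi\in\operatorname{int}T_D(x)$.*

(c) *If $x\in\operatorname{bd}D$, then $N_D(x)\cap-T_D(x)\ne\{0\}$.*

(d) *If $a\in X\setminus M(x)$, there are $v\in\operatorname{int}T_D(x)$ and $\beta<\langle Jv,a\rangle$ such that $\langle Jv,b\rangle<\beta$ for all $w$ near $x$ and all $b\in M(w)$.*

**Proof.** By (iv) and Proposition 3.8 (c), we have $N_D(w)\ne\{0\}$ for every $w\in\operatorname{bd}D$. By (ii), $D$ is convex and $\operatorname{int}D\subset\operatorname{dom}M$.

(a) By (iii) and (iv), $K(w)$ is a convex cone, and by the preceding remarks it is nontrivial. Its elements satisfy

$$\rho\|u\|+\tau\le\langle\ell,u\rangle+(\gamma+1)\tau.$$

So each nonzero element of $K(w)$ has a positive multiple in $\hat K(w)$, and the sets $\hat K(w)$ are nonempty, convex and uniformly bounded. Let $w_k\to w$ in $D\cap U$ and $(u_k,\tau_k)\in\hat K(w_k)$. A subsequence has a weak limit $(u,\tau)$. This limit belongs to $\hat K(w)$, by (v) if $\tau>0$ and by Proposition 3.8 (b) if $\tau=0$.

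(b) We may assume that $x\in\operatorname{bd}D$. By (7), all functionals $\xi_s:=s\xi-(1-s)\ell$, $s\in[0,1]$, are negative on $N_D(x)\setminus\{0\}$. The continuous path $s\mapsto J^{-1}\xi_s$ starts at $y-x\in\operatorname{int}T_D(x)$. It suffices to show that it avoids $\operatorname{bd}T_D(x)$.

Suppose that $v:=J^{-1}\xi_s\in\operatorname{bd}T_D(x)$. Choose feasible directions $v_k^-\to v$, vectors $v_k^+\to v$ outside $T_D(x)$, and numbers $t_k\searrow0$ with $x+t_kv_k^-\in D$. Since $x+t_kv_k^+\notin D$, some $v_k$ on the segment $[v_k^-,v_k^+]$ satisfies $x_k:=x+t_kv_k\in\operatorname{bd}D$. For large $k$ choose $(n_k,0)\in\hat K(x_k)$. From $\langle J(x-x_k),n_k\rangle\le0$ we get $\langle Jv_k,n_k\rangle\ge0$. By (a), a subsequence of $(n_k)$ converges weakly to some $n\in N_D(x)\setminus\{0\}$. As $Jv_k\to\xi_s$ in norm, we obtain the contradiction $\langle\xi_s,n\rangle\ge0$.

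(c) Otherwise the nonempty, weakly compact convex set $\{n\in N_D(x)\mid\langle\ell,n\rangle=1\}$ is disjoint from the closed convex cone $-T_D(x)$. Separation gives a functional $\xi\ne0$ that is negative on $N_D(x)\setminus\{0\}$ and nonpositive on $T_D(x)$. By (b), $\|\xi\|^2=\langle\xi,J^{-1}\xi\rangle\le0$, which is impossible.

(d) The set $\hat K(x)$ is disjoint from the ray $\{t(a,1)\mid t\ge0\}$. Hence there is $(\xi,\beta)\in X^*\times\mathbb R$ with

$$\max_{(u,\tau)\in\hat K(x)}\big(\langle\xi,u\rangle-\beta\tau\big)<0\le\langle\xi,a\rangle-\beta.$$

After decreasing $\beta$ slightly, both inequalities are strict. By (b), $v:=J^{-1}\xi\in\operatorname{int}T_D(x)$. By (a), the first inequality remains true for $\hat K(w)$ when $w\in D$ is near $x$. Apply it to the positive multiple of $(b,1)$ that lies in $\hat K(w)$. $\square$

**Theorem 3.10** *Assume* (F), *and let $M:X\rightrightarrows X$ satisfy $\operatorname{int}\operatorname{dom}M\ne\emptyset$. Then $M$ is m-accretive if and only if it satisfies* (i) *to* (v).

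**Proof.** (A) Let $M$ be m-accretive, with resolvents $R_\lambda$. By maximality,

$$M(x)=\{a\mid\forall(z,b)\in\operatorname{gph}M:\ \langle J(x-z),a-b\rangle\ge0\}.$$

This formula and the continuity of $J$ give (iii), (v) and the equality in (iv). We also have

$$\forall p\in X,\ \forall(z,b)\in\operatorname{gph}M:\quad\|R_\lambda p-z\|\le\|p-z\|+\lambda\|b\|.\tag{9}$$

Let $z$ and $z+sv$ belong to $\operatorname{dom}M$, where $\|v\|=1$ and $s>0$. Set $p:=z+tv$ with $0<t<s$. By (9),

$$\|R_\lambda p-z\|\le t+O(\lambda),\qquad\langle Jv,R_\lambda p-z\rangle\ge s-\|z+sv-R_\lambda p\|\ge t-O(\lambda).$$

Now (6) gives $R_\lambda p\to p$ as $\lambda\searrow0$. Hence $p\in D$, and $D$ is convex. Proposition 3.8 (c) shows that $\operatorname{int}D\subset\operatorname{dom}M$, which proves (ii).

Let $x\in\operatorname{bd}D$. Choose $p\notin D$ and $z\in\operatorname{dom}M$ close to $x$. By (9), the point $R_\lambda p$ is close to $x$ for small $\lambda$. The element $(p-R_\lambda p)/\lambda$ of $M(R_\lambda p)$ has norm at least $\operatorname{dist}(p,D)/\lambda$. Thus $M$ is not locally bounded at $x$, and $N_D(x)\ne\{0\}$ by Proposition 3.8 (c).

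(B) Conversely, assume (i) to (v). Fix $f\in X$ and $\lambda>0$. The map $G:=I+\lambda M-f$ has the same domain and also satisfies (i) to (v). In the rest of the proof, Proposition 3.8 and Lemma 3.9 are applied to $G$.

Take $\varphi$ from Proposition 3.1 and set $d:=\inf_D\varphi$. If $n\in N_D(w)$, then $\|w+sn-z\|\ge\|w-z\|$ for all $z\in D$ and $s>0$. So Proposition 3.1 (b) and (c) give

$$\forall w\in D,\ \forall(u,\tau)\in K(w):\quad\varphi'(w;u)\ge\tau d.\tag{10}$$

We claim that $d=0$. Suppose that $d>0$. Take $y$ from Proposition 3.8, $b\in G(y)$, and $\varepsilon>0$ with $c:=d-\varepsilon\|b\|>0$. The convex Lipschitz function

$$\chi:=\varphi+\varepsilon\|\cdot-y\|$$

is coercive. It therefore attains its minimum over $D$ at some point $x$, that is, $0\in\partial(\chi+\delta_D)(x)$. By (8) and (10),

$$\forall w\in D,\ \forall(u,\tau)\in K(w):\quad\chi'(w;u)\ge c\tau.\tag{11}$$

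There are two cases.

a) $x\in\operatorname{int}D$. By Proposition 3.8 (c), (iii) and (v), the map $G$ is a weak cusco on $\operatorname{int}D$. By (11), Lemma 3.2 applies to $G$ and $\chi$. For $\xi=0$ it gives the contradiction $0\ge c$.

b) $x\in\operatorname{bd}D$. Take $\ell,U,\rho,\gamma$ and $\hat K$ at this point; note that $\ell\ne0$. Let $F(w)$ be the projection of $\hat K(w)$ onto $X$. By Lemma 3.9 (a), $F$ is a weak cusco on $D\cap U$. It satisfies (4), by Lemma 3.9 (c) applied at each boundary point. Shrink $U$ so that $y\notin U$ and

$$\forall w\in U:\quad\left\|\frac{J(w-y)}{\|w-y\|}-\frac{\ell}{\|\ell\|}\right\|\le\frac{\rho}{2\|\ell\|}.$$

For $w\in D\cap U$ and $(u,\tau)\in\hat K(w)$, we obtain from (10) and (7) that

$$\chi'(w;u)\ge\frac{\varepsilon}{\|\ell\|}\Big(\langle\ell,u\rangle-\frac\rho2\|u\|\Big)\ge\frac{\varepsilon}{2\|\ell\|}\big(\langle\ell,u\rangle-\gamma\tau\big)=\frac{\varepsilon}{2\|\ell\|}\big(1-(2\gamma+1)\tau\big).$$

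Use this estimate if $\tau\le1/(4\gamma+2)$, and (11) otherwise. It follows that $\chi'(w;u)$ has a positive lower bound on $\operatorname{gph}F$. Lemma 3.2 with $\xi=0$ again gives a contradiction.

(C) Since $d=0$, we have $\varphi=\|\cdot-\bar x\|$ for some $\bar x\in D$. Proposition 3.1 (b) implies

$$\forall(w,b)\in\operatorname{gph}G:\quad\langle J(w-\bar x),b\rangle\ge0.\tag{12}$$

Suppose that $0\notin G(\bar x)$, and take $v$ from Lemma 3.9 (d), applied at $\bar x$ with $a=0$. For small $t>0$ we have $w:=\bar x+tv\in\operatorname{int}D\subset\operatorname{dom}G$, and every $b\in G(w)$ satisfies $\langle J(w-\bar x),b\rangle=t\langle Jv,b\rangle<0$. This contradicts (12). Hence $f\in\bar x+\lambda M(\bar x)$. $\square$

As in the monotone case [17, Corollary 3.5], two of the conditions can be merged.

**Corollary 3.11** *Assume* (F), *and let $M:X\rightrightarrows X$ satisfy $\operatorname{int}\operatorname{dom}M\ne\emptyset$. Then $M$ is m-accretive if and only if it satisfies* (i), (ii), (iv) *and*

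(vi) *$M$ has property* (Q) *at every point of $X$.*

**Proof.** Closed convex sets are weakly closed, so (vi) implies (iii) and (v). Under (i) to (v), Lemma 3.9 (d) gives property (Q) at every point of $D$, and outside $D$ it is trivial. Now apply Theorem 3.10. $\square$

The last example explains two differences from the Euclidean case.

**Example 3.12** (a) For nonsmooth norms, an m-accretive map need not have convex values. In particular, the criterion of Theorem 3.4 is not necessary. On $\mathbb R^2$ with the maximum norm let

$$M(x):=\{(s,-s^3)\mid s\in\partial|\cdot|(x_1-x_2)\}.$$

Let $(h,k)$ be the difference of two points of the graph. If $h_1\ne h_2$, then $h_ik_i\ge0$ for each index $i$ with $|h_i|=\|h\|$. If $h_1=h_2$, this holds for at least one index, because $k_1k_2\le0$. Thus $M$ is accretive. The inclusion $f\in x+\lambda M(x)$ reduces to the solvable scalar problem

$$z+\lambda(s+s^3)=f_1-f_2,\qquad s\in\partial|\cdot|(z).$$

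So $M$ is m-accretive, but $M(0)$ is not convex.

(b) The last clause of (iv) cannot be omitted. On $\mathbb R^3$ with the $\ell_4$-norm let $M$ be the zero map with domain $D=\{x\mid x_1+x_2+x_3\le0\}$. A normal vector $n$ at a boundary point satisfies $\sum_in_iw_i^3=0$ whenever $\sum_iw_i=0$. The choices $w=(1,-1,0)$, $(0,1,-1)$ and $(1,1,-2)$ give $n=0$. Hence all the other requirements in (i) to (v) hold, although $\operatorname{rge}(I+M)=D\neq\mathbb R^3$.
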